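# The Worst-Agent Error of Quantized Consensus ADMM: Exact Growth Exponent and a Sharp Penalty Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized consensus ADMM solves a distributed optimization problem while its agents exchange only rounded values. Its known error bounds, for fixed points and for means over a cycle, are independent of the number $N$ of agents. We show that the iterates of individual agents obey no such bound. For strongly convex quadratic objectives, let $\tau$ bound the penalty times an agent's degree divided by its strong convexity modulus. Over families with bounded degree, dimension and curvature, the worst steady-state error grows in $N$ with exponent exactly $\theta(\tau)$, which we give by a variational formula. This exponent vanishes if and only if $\tau\le(1+\sqrt{17})/8$, and equals $1/2-(1+o(1))/\sqrt{2\tau}$ as $\tau\to\infty$. The lower bounds are limit cycles of the unmodified algorithm started from zero. Their degree and dimension depend on $\tau$ and on how closely the exponent is approached, but not on $N$. For scalar averaging, any penalty and any $s<1/2$, we also construct networks with bounded degree and bounded data in which one agent's long-run average error is at least $N^s$ quantization steps.

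## I. Introduction

In multi-agent optimization, $N$ agents joined by $E$ links seek the minimizer $\tilde x^*\in\mathbb R^M$ of $\sum_i f_i$, where only agent $i$ knows $f_i$. When the links have finite capacity, messages must be quantized. Zhu, Hong and Chen [1] proposed the quantized consensus ADMM (QC-ADMM), which runs the alternating direction method of multipliers with penalty $\rho$ and rounds every message to a lattice of resolution $\Delta$. For objectives with strong convexity moduli $m_i$, they state that it reaches a consensus with error at most

$$\Big(\frac12+\frac{2\rho E}{\sum_i m_i}\Big)\sqrt M\,\Delta. \tag{1}$$

A principal attraction of (1) is that it does not grow with the network.

For distributed averaging, Zhu and Chen [2] prove a weaker statement: the iterates either converge or enter a cycle, and (1) bounds the error of the mean over the cycle. This leaves open how far an agent can stray during a cycle. In the simulations of [3], every cycle used only two consecutive quantization levels at each node.

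Existing estimates do not settle the question. The linear rate of the exact ADMM [4] bounds the accumulated rounding error in a Euclidean norm over the whole network. Applied to one agent, this costs a factor $\sqrt N$ and a power of the inverse spectral gap. A bound of the same form is known for second-order load balancing [5, Theorem 8]. The analysis in [6] assumes independent random errors. Amplification of disturbances along a chain is familiar as string instability [7], but there the disturbance is supplied from outside. Rounding errors are determined by the iterates, so a lower bound must make the algorithm generate and sustain them itself.

This paper determines the growth exponent for strongly convex quadratic objectives. Suppose that $\rho d_i\le\tau m_i$, where $d_i$ is the degree of agent $i$. When the degrees, the dimension and the curvatures are bounded, Theorem 1 bounds every steady-state error by $O(N^s)$ for each $s>\theta(\tau)$, with no dependence on the spectral gap. For each $0<s<\theta(\tau)$ it gives limit cycles with error at least $N^s\Delta$, at a sufficiently large fixed degree and dimension. Theorem 2 shows that scalar averaging already attains every exponent below $1/2$, for any fixed $\rho$ and a sufficiently large fixed degree.

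Several tools are borrowed. The sector bound for symmetric Markov operators on $\ell^p$, and its reduction to two points, come from [8], [9]. The ellipses used below are the $\ell^p$ spectra of homogeneous trees [10], and numerical ranges on two points are described by unions of ellipses in [11]. The logarithmic loss in passing from frequency to time is familiar from maximal regularity [12].

Section II recalls the algorithm and defines the exponent. Section III constructs networks that amplify rounding errors. Section IV proves the two theorems, and Section V concludes.

*Notations:* We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for an all-one vector and $\mathrm i$ for the imaginary unit. The letter $K$ denotes constants that may change from line to line and never depend on the size of the network.

## II. Quantized Consensus ADMM

### A. Problem Setting and Assumptions

The network is a connected simple graph with $N\ge2$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. With $Q(x)=\Delta\lfloor x/\Delta+1/2\rfloor$ applied entrywise and $q_i^k=Q(x_i^k)$, the QC-ADMM is

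$$\begin{aligned}\nabla f_i(x_i^{k+1})+2\rho d_ix_i^{k+1}&=\rho\sum_{j\in\mathcal N_i}(q_i^k+q_j^k)-\alpha_i^k,\\ \alpha_i^{k+1}&=\alpha_i^k+\rho\sum_{j\in\mathcal N_i}(q_i^{k+1}-q_j^{k+1}).\end{aligned} \tag{2}$$

As in [1], we require $\sum_i\alpha_i^0=0$. *Zero initialization* means $x^0=\alpha^0=0$.

**Assumption 1.** Each $f_i$ is $m_i$-strongly convex and has an $L_i$-Lipschitz gradient.

**Assumption 2.** In addition, each $f_i$ is quadratic, with $\rho d_i\le\tau m_i$ and $L_i\le\bar c\,\rho d_i$.

The peak and average steady-state errors of agent $i$ are

$$\mathcal E_i^{\max}=\limsup_{k\to\infty}|q_i^k-\tilde x^*|,\qquad \mathcal E_i^{\rm avg}=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n|q_i^k-\tilde x^*|.$$

Clearly $\mathcal E_i^{\rm avg}\le\mathcal E_i^{\max}$. By rescaling, we take $\Delta=1$ in all proofs.

### B. Stability of the Update

Let $P$ be the random walk matrix of the graph and $\pi_i=d_i/(2E)$. Put

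$$\langle u,v\rangle=\sum_i\pi_iv_i^Hu_i,\qquad \|u\|_p^p=\sum_i\pi_i|u_i|^p,\qquad \|u\|_{\pm}^2=\langle(I\pm P)u,u\rangle.$$

The smallest nonzero eigenvalue $\Gamma$ of $I-P$ is at least $1/(2E\cdot\text{diameter})\ge N^{-3}$ [13, Lemma 1.9].

Define $y_i^k=q_i^k-\tilde x^*$, $e^k=q^k-x^k$ and $F_i(y)=(\nabla f_i(\tilde x^*+y_i)-\nabla f_i(\tilde x^*))/(\rho d_i)$. The vector with blocks $(\alpha_i^0+\nabla f_i(\tilde x^*))/(\rho d_i)$ has $\pi$-mean zero, so it equals $(I-P)Y^0$ for some $Y^0$. With $Y^{k+1}=Y^k+y^{k+1}$, the update (2) becomes

$$F(y^{k+1})+(I+P)(y^{k+1}-y^k)+(I-P)Y^{k+1}=\nu^{k+1}. \tag{3}$$

Here $\nu^k=F(y^k)-F(y^k-e^k)+2e^k$, so that $\rho d_i|\nu_i^k|\le(L_i/2+\rho d_i)\sqrt M$. Under Assumption 2 we have $F(y)=Cy$, where $C$ is symmetric and block diagonal with spectrum in $[1/\tau,\bar c]$.

**Lemma 1.**

1. *Mean square:* Under Assumption 1,
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\sum_im_i|y_i^k|^2\le M\Delta^2\sum_i\frac{(L_i/2+\rho d_i)^2}{m_i}.$$
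2. *Stability:* Let $F(y)=Cy$ as above, and let $P$ be any irreducible reversible stochastic matrix. For any input $\nu$, the solution of (3) is $y^k=\sum_{j=0}^{k-1}T_j\nu^{k-j}+o(1)$, where $\|T_j\|_2\le Ke^{-\Gamma j/K}$ and $K=K(\tau,\bar c)$.
3. *Periodicity:* Under Assumption 2, the iterates (2) are eventually periodic.

*Proof:* Let $V^k=\|y^k\|_+^2+\|Y^k\|_-^2$. Pairing (3) with $2y^{k+1}$ gives

$$V^{k+1}-V^k+\|y^{k+1}-y^k\|_+^2+2\langle F(y^{k+1}),y^{k+1}\rangle\le2\langle\nu^{k+1},y^{k+1}\rangle. \tag{4}$$

Multiply by $2\rho E$, use strong convexity and $2\rho d_i|\nu_i||y_i|\le m_i|y_i|^2+(\rho d_i|\nu_i|)^2/m_i$, and sum over $k$. This proves the first claim.

If $F(y)=Cy$ and $\nu^{k+1}=0$, then (3) gives

$$\Gamma\|Y^{k+1}\|_-^2\le\|(I-P)Y^{k+1}\|_2^2\le2\bar c^2\|y^{k+1}\|_2^2+4\|y^{k+1}-y^k\|_+^2.$$

Hence (4) yields $\Gamma V^{k+1}\le K(V^k-V^{k+1})$ and $\|y^{k+1}\|_2^2\le\tau V^k/2$. Superposition proves the second claim, which is a form of the linear rate in [4].

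It follows that $q^k$ is bounded, and by (3) so is $\alpha^k$. The pairs $(q^k,\alpha^k-\alpha^0)$ lie in a lattice, so a state repeats, as in [2]. ∎

### C. The Growth Exponent

For $c\ge0$ and $z=e^{\mathrm i\omega}$, write $a=c+2$ and $\sigma=1-1/z$, and let

$$\lambda_c(z)=\frac{az(z-1)+1}{2z-1}=1+\frac{\sigma(c+2\sigma)}{1-\sigma^2}. \tag{5}$$

For $b>1$, let $g_b(\lambda)$ be the smaller modulus of the two roots of $\xi^2-(b+1)\lambda\xi+b=0$. It will be the gain per level of an oscillation that travels toward the root of a tree with branching ratio $b$. Define

$$\theta(\tau)=\sup\big\{\log_b g_b(\lambda_c(z)):\ b>1,\ c\ge1/\tau,\ |z|=1\big\}. \tag{6}$$

For $b\ge1$ and $0\le s\le1/2$, consider the filled ellipses and their union,

$$\mathcal D_{b,s}=\Big\{\frac{b^{1-s}\zeta+b^s\bar\zeta}{b+1}:|\zeta|\le1\Big\},\qquad \mathcal K_s=\bigcup_{b\ge1}\mathcal D_{b,s}.$$

The map $\xi\mapsto(\xi+b/\xi)/(b+1)$ takes the annulus $b^s\le|\xi|\le b^{1/2}$ onto $\mathcal D_{b,s}$. Therefore, for $b>1$,

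$$g_b(\lambda)\ge b^s\iff\lambda\in\mathcal D_{b,s}. \tag{7}$$

We also record the identity

$$c+\sigma(1+w)+\sigma^{-1}(1-w)=(\sigma^{-1}-\sigma)(\lambda_c(z)-w),\qquad z\ne1. \tag{8}$$

Since $\operatorname{Re}\sigma>0$, the left side has positive real part for $w\in[-1,1]$. Thus $\lambda_c(z)\notin[-1,1]=\mathcal D_{1,s}$ whenever $z\neq1$.

**Lemma 2.** Let $0<s<1/2$ and $\beta=1-2s$. Then $\mathcal K_s$ is a compact convex subset of the closed unit disc, and $|\arg(1-w)|\le\arcsin\beta$ for $w\in\mathcal K_s\setminus\{1\}$.

*Proof:* With $b=e^{2t}$, the semi-axes of $\mathcal D_{b,s}$ are $\cosh(\beta t)/\cosh t$ and $\sinh(\beta t)/\cosh t$. They are at most $1$, are continuous in $t$, and vanish as $t\to\infty$. Hence $\mathcal K_s$ is a compact subset of the disc.

The squared support function of the ellipse in direction $\phi$ is

$$\frac{\sinh^2\beta t+\cos^2\phi}{\cosh^2t}.$$

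For $\cos\phi=\beta$ this is at most $\beta^2$, because $\sinh\beta t\le\beta\sinh t$. Thus $\beta\operatorname{Re}w+\sqrt{1-\beta^2}\,|\operatorname{Im}w|\le\beta$ on $\mathcal K_s$, which is the sector bound.

As a function of the denominator, the numerator has the strictly decreasing derivative $\beta\sinh(2\beta t)/\sinh2t$. It is therefore strictly concave, and the quotient has a unique maximizer $t$ for each $\phi$. So each supporting line of $\operatorname{conv}\mathcal K_s$ meets $\mathcal K_s$ within a single filled ellipse, and the boundary of $\operatorname{conv}\mathcal K_s$ lies in $\mathcal K_s$. Since $\mathcal K_s$ is star-shaped about $0$, it is convex. ∎

**Lemma 3.** We have $0\le\theta(\tau)<1/2$, and $\theta(\tau)>0$ if and only if $\tau>\tau_c:=(1+\sqrt{17})/8$. Moreover,

$$\theta(\tau)=\frac12-\frac{1+o(1)}{\sqrt{2\tau}}\quad(\tau\to\infty),\qquad \lim_{\omega\downarrow0}\ \sup_{b>1}\log_bg_b(\lambda_0(e^{\mathrm i\omega}))=\frac12.$$

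*Proof:* Taking $z=1$ gives $\theta\ge0$. The inequality $g_b(\lambda)>1$ describes the open ellipse with semi-axes $1$ and $(b-1)/(b+1)$, and these ellipses exhaust the open unit disc. Also,

$$|az(z-1)+1|^2-|2z-1|^2=2(1-\cos\omega)\big(a^2-(1+2\cos\omega)a-2\big).$$

So $|\lambda_c(z)|<1$ for some $z$ exactly when $a^2-3a-2<0$, that is, when $c^2+c<4$. Some $c\ge1/\tau$ satisfies this exactly when $\tau>\tau_c$.

Let $\phi=-\arg(1-\lambda_c(z))$. As $\omega\downarrow0$, (5) gives

$$\phi=\omega+\arctan\frac{c\cot(\omega/2)}{4+c}+O(\omega^3).$$

Hence $\phi\to0$ if and only if $c/\omega\to0$, and in that case

$$\phi\sim\omega+\frac{c}{2\omega}\ge\sqrt{2c}. \tag{9}$$

Take a sequence of triples $(b,c,\omega)$, with $0<\omega\le\pi$, along which $\beta:=1-2\log_bg_b(\lambda_c(z))$ tends to $0$. Eventually $c<2$, and by (7) the distance from $\lambda_c(z)$ to $[-1,1]$ tends to $0$. By the observation after (8) and compactness, $\omega\to0$. Lemma 2 and (9) then give $\beta\ge(1-o(1))\sqrt{2c}$. In particular, $\theta(\tau)<1/2$.

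Conversely, let $\omega\downarrow0$ and $c/\omega\to0$. Write $1-\lambda_c(z)=t^2e^{-\mathrm i\phi}$ with $t>0$, and choose $b=e^{2t}$. Write the smaller root as $\xi=e^{t-\beta t-\mathrm i\psi}$ with $|\psi|\le\pi$. Then

$$\cosh(\beta t+\mathrm i\psi)=\lambda_c(z)\cosh t=1-(1+o(1))t^2/2,$$

so $|\psi|\sim t$ and $\beta\to0$. The imaginary part reads $\sinh(\beta t)\sin\psi=t^2\sin\phi\cosh t$, whence $\beta\sim\phi$. Taking $c=0$ proves the second limit. Taking $c=1/\tau$ and $\omega=\sqrt{c/2}$ gives $\beta\sim\sqrt{2/\tau}$, which matches the preceding paragraph. ∎

## III. Networks That Amplify Rounding Errors

### A. Class Systems

We group agents into classes whose members have identical iterates, using equitable partitions [14]. A *class system* consists of symmetric matrices $C_i$, offsets $v_i$, and an irreducible rational stochastic matrix $P$ that satisfies $n_iP_{ij}=n_jP_{ji}$ for some positive integer weights $n_i$. It starts at $q^0=0$ and evolves by

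$$(C_i+2I)x_i^{k+1}=v_i+2q_i^k+G[(Pq)_i-q_i]^k,\qquad q_i^{k+1}=Q(x_i^{k+1}), \tag{10}$$

where $G[\delta]^k=\delta^k+\sum_{l=0}^k\delta^l$ for a sequence $\delta$.

**Lemma 4.** Suppose that all $C_i\succ0$ and that $dP$ is an integer matrix. For every $\rho>0$, (10) is realized by the QC-ADMM with zero initialization on a connected $d$-regular network. The network has at most $2d\sum_in_i$ agents, including at least one of each class. Agents of class $i$ have objective $\rho d(\frac12x^TC_ix-v_i^Tx)$.

*Proof:* Give class $i$ a set of $2dn_i$ vertices carrying a $dP_{ii}$-regular graph. Join classes $i$ and $j$ by a bipartite graph with degrees $dP_{ij}$ and $dP_{ji}$. These simple graphs exist because the class sizes are even and exceed $d$, and the edge counts agree. By irreducibility every component meets every class, and we keep one component. Eliminating $\alpha$ from (2) gives (10). ∎

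Fix $z\ne1$ with $|z|=1$. For an eventually periodic sequence $u$, let $\hat u=\lim_{n\to\infty}\frac1n\sum_{k<n}u^kz^{-k}$. Constants have coefficient zero, so $\mathcal E_i^{\rm avg}\ge|\hat q_i|$. If $C_i=cI$, then (10) gives

$$az(\hat q_i-\hat e_i)=2\hat q_i+(1+\sigma^{-1})\big((P\hat q)_i-\hat q_i\big).$$

Since $|2z-1|\ge1$, each coordinate satisfies

$$|\lambda_c(z)\hat q_i-(P\hat q)_i|\le\frac a2|z-1|. \tag{11}$$

We say that class $o$ *emits $u$ with margin $\gamma>0$* if $P_{oo}>0$ and $q_o=u$, even when any sequence with entries bounded by $\gamma$ is added to the right side of its equation in (10).

A margin is easy to obtain when all $C_i\succ0$ and $P_{oo}>0$. By Lemmas 1 and 4, $x_o^k$ takes finitely many values. Replace $v_o$ by $v_o+\eta(C_o+2I)\mathbf 1$ for a small $\eta>0$. Because $Q$ is right-continuous, this preserves every quantized value and moves $x_o^k$ off the rounding thresholds. We call this *removing ties*.

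### B. The Amplifier

Links are bidirectional, so an amplifier disturbs the class that drives it. The next lemma bounds this effect independently of the amplifier's length.

**Lemma 5.** Let classes $1,\dots,n$ obey (10) with $C_j=cI$, $c\ge0$, where $q_0=u$ is a prescribed bounded sequence with $u^0=0$. Suppose that row $j$ of $P$ is supported on $\{j-1,j,j+1\}$, that $P_{j,j+1}=0$ exactly when $j=n$, and that

$$P_{j,j-1}\ge p_0>0,\qquad P_{j,j+1}\le\kappa^{-2}P_{j,j-1}$$

for some $\kappa>1$. Then $q_1$ and $G[q_1-u]$ are bounded in terms of $p_0$, $\kappa$ and upper bounds on $c$, $|v_j|$ and $|u^k|$, independently of $n$.

*Proof:* It suffices to treat one coordinate. The restriction $R$ of $P$ to $\{1,\dots,n\}$ is self-adjoint for the weights defined by $\mu_1=1$ and $\mu_{j+1}P_{j+1,j}=\mu_jP_{j,j+1}$. They satisfy $\mu_j\le\kappa^{-2(j-1)}/p_0$, so their sum is bounded. The positive vector $(\kappa^j)_j$ is mapped by $R$ to at most $1-p_0(1-1/\kappa)^2$ times itself, entrywise. This number therefore bounds the spectral radius of $R$.

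Put $Y_j^k=\sum_{l\le k}(q_j^l-u^l)$. Then $Y^{-1}=Y^0=0$, and (10) becomes

$$aY^{k+1}-(aI+2R)Y^k+(I+R)Y^{k-1}=v+ae^{k+1}+(2u^k-au^{k+1})\mathbf 1.$$

For an eigenvalue $r$ of $R$, the polynomial $a\zeta^2-(a+2r)\zeta+1+r$ is positive at $\zeta=\pm1$, and $0<1+r<a$. Its roots thus lie strictly inside the unit disc, uniformly over the compact range of $(a,r)$. The right side is bounded in $\ell^2(\mu)$, so $Y^k$ is too. Finally, $|Y_1^k|\le\|Y^k\|_{\ell^2(\mu)}$. ∎

Suppose that class $o$ emits $u$ with margin $\gamma$. We *attach* such a path by identifying $o$ with class $0$ and moving a rational probability $\epsilon'<P_{oo}$ from $P_{oo}$ to $P_{o1}$. The new link is a bridge, so the enlarged matrix is reversible. The right side of (10) at $o$ changes by $\epsilon'G[q_1-q_o]$. By Lemma 5 and induction on $k$, we still have $q_o=u$ when $\epsilon'$ is small, and the choice of $\epsilon'$ does not depend on $n$.

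**Lemma 6.** Suppose that $g_b(\lambda_{c_0}(z))>b^s$, where $b>1$, $c_0\ge0$, $z\ne1$ and $s>0$. There are $A,\eta>0$ with the following property.

Fix a class matrix $P$, a class $o$, a margin $\gamma$, and an eventually periodic sequence $u$ whose first coordinate has $|\hat u|\ge A$. Then there is an integer $d_0$ such that the following holds whenever

- $c>0$, $|c-c_0|<\eta$, and $d$ is a multiple of $d_0$;
- the parameters $C_i\succ0$ and $v_i$ make $o$ emit $u$ with margin $\gamma$.

Adding classes with parameters $(cI,0)$ yields arbitrarily large connected $d$-regular networks in which $\max_i\mathcal E_i^{\rm avg}\ge N^s$. The original classes keep their quantized iterates.

*Proof:* By continuity we may assume that $b^\ell$ is an integer for some integer $\ell\ge1$. Fix $g$ with $b^s<g<g_b(\lambda_{c_0}(z))$. The matrix

$$S(b,c)=\begin{pmatrix}(1+1/b)\lambda_c(z)&-1/b\\1&0\end{pmatrix}$$

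has spectral radius $1/g_b(\lambda_c(z))$. Hence there are a norm on $\mathbb C^2$ and $0<\eta<b-1$ such that $\|S(b',c)\|\le1/g$ whenever $|b'-b|<\eta$ and $|c-c_0|<\eta$.

Take a large integer $W$. Set $W_{-1}=0$, $W_j=\lceil Wb^j\rceil$ for $0\le j<\ell$, and $W_{j+\ell}=b^\ell W_j$ for $j\ge0$. The ratios $b_j=W_j/W_{j-1}$, $j\ge1$, are rational, periodic and within $\eta$ of $b$. Number a path from its far end as $0,\dots,n-1$, let $o$ play the role of $n$, and put

$$P_{j,j+1}=\frac{W_j}{W_j+W_{j-1}},\qquad P_{j,j-1}=\frac{W_{j-1}}{W_j+W_{j-1}}.$$

Read in reverse order, this path satisfies Lemma 5. Attach it with $\epsilon'=1/(Jn_o)$, where $J$ is a large integer independent of $n$ and $c$. The entries of the enlarged matrix have a common denominator $d_0$ independent of $n$. Its weights are $W_j+W_{j-1}$ on the path and $JW_{n-1}n_i$ on the original classes. Lemma 4 therefore gives a network with $n\le N\le Kb^n$.

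In the first coordinate, let $X_j=(\hat q_j,\hat q_{j-1})^T$. By (11), $X_{j+1}-S(b_j,c)X_j$ is bounded for $1\le j<n$. Consequently

$$\|X_n\|\le g^{1-n}\|X_1\|+K_0,$$

where $K_0$ depends only on the choices in the first paragraph. Choose $A$ so that $|\hat u|\ge A$ forces $\|X_n\|\ge K_0+1$. Then $\|X_1\|\ge g^{n-1}$, and class $0$ or class $1$ has $|\hat q|\ge g^n/K$. This exceeds $N^s$ for large $n$. ∎

### C. A Self-Sustained Clock

Lemma 6 needs an input whose amplitude exceeds a fixed constant. Both of our inputs are derived from one oscillator. For $h\ge2$, let $\chi$ be the sequence consisting of $\chi^0=0$, then $h+1$ ones, and then alternately $h$ zeros and $h$ ones.

**Lemma 7.** Let $c>0$, $\epsilon=2/(h+1)$ and $\vartheta=\min\{c,\epsilon\}$. Consider the scalar two-class system with

$$P_{12}=P_{21}=\epsilon,\qquad C_1=C_2=c,\qquad v_1=\frac{a+\epsilon}2,\qquad v_2=\frac a2-2-\vartheta.$$

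Class $1$ emits $\chi$ with margin $\epsilon/4$, and $q_2^k=1-\chi^k$ for $k\ge1$.

*Proof:* Let $U_i^k=ax_i^{k+1}-a/2$. Then $q_i^{k+1}=1$ if $U_i^k\in[0,a)$, and $q_i^{k+1}=0$ if $U_i^k\in[-a,0)$. Initially $U_1^0=\epsilon/2$ and $U_2^0=-2-\vartheta$, which gives $q^1=(1,0)$. Along the claimed trajectory,

$$U_1^k=\begin{cases}\epsilon(h-k+\frac12),&1\le k\le h+1,\\ \epsilon(k-2h-\frac12),&h+2\le k\le2h+1,\end{cases}\qquad U_2^k=\frac\epsilon2-\vartheta-U_1^k.$$

These values reproduce the trajectory, and $\epsilon/2\le|U_1^k|\le2-3\epsilon/2$ gives the margin. The state at time $2h+2$ equals the state at time $2$. ∎

## IV. Error Results

### A. Quadratic Objective Functions

**Theorem 1.** Fix $\rho,\Delta,\tau>0$.

1. *Upper bound:* Let $\theta(\tau)<s<1/2$. Under Assumption 2, on every connected network and from every admissible initialization,
$$\mathcal E_i^{\max}\le K\,(2E/d_i)^s\,(\log N)\,\sqrt M\,\Delta,\qquad K=K(s,\tau,\bar c).$$
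2. *Lower bound:* Let $0<s<\theta(\tau)$. There are integers $M,d$ and a finite set of quadratics on $\mathbb R^M$ with the following property. There are arbitrarily large connected $d$-regular networks with objectives from this set, satisfying Assumption 2 and $\max_iL_i\le2\min_im_i$, on which zero initialization gives
$$\max_i\mathcal E_i^{\rm avg}\ge N^s\Delta.$$

*Proof:*

*Upper bound:* Put $p=1/s$. By (3), the transfer function $T(\omega)=\sum_jT_je^{-\mathrm ij\omega}$ equals $Z^{-1}$ for $0<|\omega|\le\pi$, where

$$Z=C+\sigma(I+P)+\sigma^{-1}(I-P). \tag{12}$$

We first show that $\|Z^{-1}\|_p\le K$. Let $\|u\|_p=1$ and $u_i^\#=|u_i|^{p-2}u_i$. Then $\langle Zu,u^\#\rangle$ is the left side of (8), with $c=\langle Cu,u^\#\rangle\in[1/\tau,\bar c]$ and

$$w=\langle Pu,u^\#\rangle=\frac{\sum_{\{i,j\}}\big(|u_i|^{p-2}u_i^Hu_j+|u_j|^{p-2}u_j^Hu_i\big)}{\sum_{\{i,j\}}\big(|u_i|^p+|u_j|^p\big)}.$$

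Both sums run over the edges. Consider an edge with $|u_i|^p=b|u_j|^p>0$ and $b\ge1$, and write $u_i^Hu_j=\zeta|u_i||u_j|$. The ratio of its two contributions is $(b^{1-s}\zeta+b^s\bar\zeta)/(b+1)\in\mathcal D_{b,s}$. If exactly one endpoint value vanishes, the ratio is $0$. Hence $w\in\mathcal K_s$ by Lemma 2.

Since $s>\theta(\tau)$, (7) and the observation after (8) show that $\lambda_c(z)\notin\mathcal K_s$. Also $\sigma\ne\pm1$, so (8) does not vanish. By compactness it is bounded away from zero when $\omega$ is bounded away from zero.

For small $\omega$, Lemma 2 places $(1-w)/\sigma$ in the sector of half-angle $\pi/2+\arcsin\beta$, where $\beta=1-2s$. The modulus of (8) is then at least $c\sqrt{1-\beta^2}-2|\sigma|$. Hölder's inequality now gives $\|Zu\|_p\ge1/K$ for all $\omega\ne0$.

The identity $\sigma^{-1}(I-P)=Z-C-\sigma(I+P)$ yields $\|Z^{-1}(I-P)\|_p\le K|\omega|$. Differentiating (12) in $\omega$, we get $\|Z^{-1}Z'\|_p\le K/|\omega|$ and $\|Z^{-1}Z''\|_p\le K/\omega^2$. Therefore

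$$\|T^{(l)}(\omega)\|_p\le K|\omega|^{-l},\qquad l=0,1,2.$$

In $T_j=\frac1{2\pi}\int T(\omega)e^{\mathrm ij\omega}d\omega$, estimate the arc $|\omega|\le1/j$ directly and integrate by parts twice on the remaining arc. This gives $\|T_j\|_p\le K/(j+1)$.

For $j>N^4$ we use Lemma 1 instead. Since $\|u\|_2\le\|u\|_p\le N\|u\|_2$, it gives $\|T_j\|_p\le KNe^{-j/(KN^3)}$. Altogether $\sum_j\|T_j\|_p\le K\log N$. The claim follows from $\|\nu^k\|_p\le K\sqrt M$ and $|y_i|\le\pi_i^{-s}\|y\|_p$.

*Lower bound:* By (6) and continuity, choose $b>1$, $c>1/\tau$ and $z\ne\pm1$ such that $g_b(\lambda_c(z))>b^s$ and $z^h=-1$ for some $h\ge2$. Let $A$ be given by Lemma 6 with $c_0=c$. We run many copies of the clock in auxiliary coordinates and couple each of them weakly to the first coordinate.

Use the two classes of Lemma 7 in dimension $M=J+1$. The offsets are zero in the first coordinate and are those of Lemma 7 in the other $J$. For a parameter $B>0$, take $C_2=cI$ and

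$$C_1=cI+\begin{pmatrix}B^2/(aJ)&(B/J)\mathbf 1^T\\(B/J)\mathbf 1&0\end{pmatrix}.$$

For fixed $B$, the spectral norm of $C_1-cI$ tends to $0$ as $J\to\infty$.

Let $\bar x^k$ be the unquantized iterate of class $1$ in the scalar clock, and mark first coordinates with a prime. As long as the auxiliary coordinates have followed the clock, each of them in class $1$ takes the unquantized value $\bar x^{k+1}-Bx_1'^{\,k+1}/(aJ)$. Substituting this into the first row of (10) cancels the term $B^2/(aJ)$. The first coordinates therefore satisfy

$$cq'^{\,k+1}+(I+P)(q'^{\,k+1}-q'^{\,k})+(I-P)\sum_{l\le k+1}q'^{\,l}=ae'^{\,k+1}-B\bar x^{k+1}\binom10. \tag{13}$$

This recursion does not involve $J$, and its solution is bounded by Lemma 1. For large $J$ we thus have $|Bx_1'^{\,k}/J|\le\epsilon/4$ for all $k$. By Lemma 7 and induction, the auxiliary coordinates follow the clock forever.

Taking Fourier coefficients in (13) gives $Z\hat q'=a\hat e'-B\hat{\bar x}\binom10$, where $Z$ is the $2\times2$ matrix (12) with $C=cI$. Its Hermitian part is positive definite, so $(Z^{-1})_{11}\ne0$. From (10),

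$$az\,\hat{\bar x}=2(1-\epsilon-\epsilon/\sigma)\hat\chi.$$

This is nonzero, because $\sigma$ is not real and $|\hat\chi|=1/(h|\sigma|)$. The rounding errors are bounded by $1/2$, so $|\hat q_1'|\ge A$ for large $B$.

Fix such a $B$. Then take $J$ large enough for the preceding argument, for $C_1\succeq I/\tau$, and for the stated ratio of curvatures. Remove ties at class $1$ and apply Lemma 6. ∎

**Remark 1.** Together with Lemma 3, the theorem gives a sharp rule for the penalty. For fixed $M$ and $\bar c$, the choice $\rho\le\tau_c\min_i(m_i/d_i)$, where $\tau_c\approx0.640$, keeps every steady-state error below $N^{o(1)}\Delta$. With any larger constant in place of $\tau_c$, polynomial growth occurs in some fixed dimension.

### B. Distributed Averaging

The preceding lower bound used auxiliary coordinates to exceed the amplitude $A$. For scalar averaging we use additional agents instead.

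**Theorem 2.** Let $M=1$ and $f_i(x)=\frac12(x-r_i)^2$. For every $\rho,\Delta>0$ and $0<s<1/2$, there is a degree $d$ with the following property. There are arbitrarily large connected $d$-regular networks with data $|r_i|\le2\rho d\Delta$ on which zero initialization gives

$$\max_i\mathcal E_i^{\rm avg}\ge N^s\Delta,$$

while another agent transmits only the values $0$ and $\Delta$.

*Proof:* Call an eventually periodic integer sequence $u$ *producible* if there are $P$, $o$ and $\gamma$ with the following property. For every sufficiently small $c>0$, some offsets $|v_i|\le2$ make $o$ emit $u$ with margin $\gamma$ when all $C_i=c$. By Lemma 7, $\chi$ is producible.

*Adding a stage:* Let $u$ be producible, let $0<\epsilon<1$ be rational, and let $-2\le v<2$. We claim that the sequence

$$q^0=0,\qquad q^{k+1}=Q\Big(q^k+\tfrac12\big(v+\epsilon G[u-q]^k\big)\Big) \tag{14}$$

is producible. This is a path of length one with $c=0$, so Lemma 5 shows that the integers $q^k$ and $G[u-q]^k$ are bounded. Hence $q$ is eventually periodic, and the argument of $Q$ takes finitely many values.

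Raise $v$ slightly to remove ties. The output then survives small disturbances, and also multiplication of the argument by $2/(2+c)$ for small $c$. Attaching this class proves the claim.

In the special case $\epsilon=2/H$ and $v=-1-2\Theta/H$, (14) reads

$$q^{k+1}-q^k=\big\lfloor(G[u-q]^k-\Theta)/H\big\rfloor. \tag{15}$$

Fix a large integer $m$, and put $h=3m$ and $z=e^{\mathrm i\pi/h}$.

*Delay:* Apply (15) to $\chi$ with $\ell=2m-3$, $H=\ell+1$ and $\Theta=0$. After the input rises, $G$ takes the values $2,3,\dots,\ell+1$. The output then rises, and $G$ rests at $\ell$. After the input falls, $G$ takes the values $\ell-2,\dots,-1$. The output then falls, and $G$ rests at $0$. Thus the delayed clock $u^k=\chi^{k-\ell}$, extended by zero, is producible.

*Trapezoid:* On $-m-1\le k\le2m-2$, let $\bar u^k=0$ and let $\bar q^k$ be $-k$ clipped to $[1-m,m]$. Extend both to all integers by $\bar u^{k+h}=1-\bar u^k$ and $\bar q^{k+h}=1-\bar q^k$. For $k\ge0$, the delayed clock equals $\bar u^k$, except that $u^{2m-2}=1$.

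Let $\delta=\bar u-\bar q$. Define $\Sigma^0=0$, $\Sigma^k-\Sigma^{k-1}=\delta^k$, and $U^k=\delta^k+\Sigma^k-\binom m2$. Direct summation gives the following table.

| Range of $k$ | $U^k$ | $\bar q^{k+1}-\bar q^k$ |
|---|---|---|
| $k=-m-1$ | $0$ | $0$ |
| $-m\le k\le m-2$ | $\frac{k(k+3)}2-\binom m2\in\big[-1-\binom m2,\,-1\big]$ | $-1$ |
| $m-1\le k\le2m-2$ | $(k-m+2)(m-1)\in[m-1,\,m^2-m]$ | $0$ |

Since $\delta^{k+h}=-\delta^k$, the sum $U^k+U^{k+h}$ is constant. At $k=-m-1$ it equals $m^2+1$. Set $H=m^2+2$. The table and the identity $\lfloor(H-1-U)/H\rfloor=-\lfloor U/H\rfloor$ for integers $U$ give

$$\bar q^{k+1}-\bar q^k=\lfloor U^k/H\rfloor\quad\text{for all }k.$$

Now take $\Theta=\binom m2+1$, so that $-2\le v\le-1$. The quantity $G[u-\bar q]^k-\Theta$ equals $U^k-1$ for $0\le k<2m-2$, equals $U^k+1$ at $k=2m-2$, and equals $U^k$ afterwards. By the table, these unit changes do not alter the floor. Since $\bar q^0=0$, the output of (15) is $\bar q$, which is therefore producible.

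In each half period, the increments of $\bar q$ consist of $2m-1$ consecutive unit steps of one sign. With $\varsigma=|z-1|$, it follows that

$$\varsigma|\hat{\bar q}|=\frac{\sin((2m-1)\pi/(2h))}{h\sin(\pi/(2h))}\longrightarrow\frac{\sqrt3}\pi>0.55\qquad(m\to\infty).$$

Choose $m$ so large that $\varsigma|\hat{\bar q}|\ge0.55$, that $\varsigma\le0.03$, and that $g_b(\lambda_0(z))>b^s$ for some $b>1$. The last condition is possible by Lemma 3.

*Resonance:* By (5), $1-\lambda_0(z)=2\varsigma^2z/(2z-1)$, which is within $2\varsigma^3$ of $2\varsigma^2$. Use (14) with $v=0$ and a rational $\epsilon\in[2\varsigma^2,2\varsigma^2+\varsigma^3]$. Then (11) gives

$$3\varsigma^3|\hat q|\ge|(\lambda_0(z)-1+\epsilon)\hat q|\ge2\varsigma^2|\hat u|-\varsigma.$$

If $\varsigma|\hat u|\ge0.55$, then $|\hat q|\ge0.06|\hat u|/\varsigma\ge2|\hat u|$. Starting from $\bar q$, finitely many such stages exceed the amplitude $A$ of Lemma 6 with $c_0=0$.

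Finally, let $d$ be a sufficiently large multiple of $d_0$, and apply Lemma 6 with $c=1/(\rho d)$. Up to constants, the objectives in Lemma 4 are $\frac12(x-r_i)^2$ with $r_i=\rho dv_i$. The clock agents still transmit only $0$ and $1$. ∎

**Remark 2.** The degree in Theorem 2 must grow as $s\to1/2$, because Theorem 1 limits the exponent at degree $d$ to $\theta(\rho d)<1/2$. General smooth objectives cannot push the exponent of the average error above $1/2$. Indeed, Lemma 1 gives $\mathcal E_i^{\rm avg}=O(\sqrt N)\Delta$ when $M$, $\rho d_i$, $L_i$ and $1/m_i$ are bounded.

**Remark 3.** These examples satisfy the hypotheses of [1, Theorem 2] and do not converge. In the convergence proof there, the summands of the accumulated error change with $k$, so bounding the sum of their norms proves only boundedness. The possibility of cycling is already recognized in [2]. For averaging on a $d$-regular graph, Lemma 1 bounds the root mean square error over agents and time by $(1/2+\rho d)\Delta$, which is exactly (1). Theorem 2 shows that this estimate cannot be localized to one agent without losing almost the full factor $\sqrt N$.

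## V. Conclusion

The QC-ADMM can sustain its own rounding errors and concentrate them on a few agents. For strongly convex quadratic problems of bounded degree, dimension and curvature, the worst-case growth exponent of the steady-state error is $\theta(\tau)$. It is positive exactly when $\tau>(1+\sqrt{17})/8$. For scalar averaging with any fixed penalty, the exponent can be brought arbitrarily close to $1/2$ by a large enough fixed degree.

Two questions remain open.

1. The exponent $\theta(\tau)$ is approached with large fixed degree and dimension, and we have not optimized either. We have not proved that $M=1$, or a prescribed small degree, attains the same exponent or threshold.
2. Beyond quadratics, we proved only the $O(\sqrt N)$ bound on the average error for smooth objectives. The exact exponent for those objectives, and for non-smooth ones such as the LASSO, is not determined here.
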